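# A short proof of strong convergence for Xu's algorithm with errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boikanyo and Moroşanu proved that Xu's proximal point algorithm, applied to a maximal monotone operator on a Hilbert space that has a zero, converges strongly for errors in $\ell^p$, $1\le p<2$. Their theorem assumes that the regularization parameters $\beta_n$ tend to infinity and that the relaxation parameters $\alpha_n$ tend to zero slowly enough. We derive it from a single one-step inequality, obtained by comparing the resolvent of the iterate with the resolvent of the anchor point. The proof needs no a priori bound on the iterates, no subsequences and no weak convergence. A variant of the inequality allows $\beta_n\to\infty$ to be replaced by $\alpha_n/\beta_n^2\to0$.

Keywords: Proximal point algorithm, Halpern iteration, maximal monotone operator, resolvent, strong convergence.

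2020 Mathematics Subject Classification: 47J25, 47H05, 47H09.

## 1 Introduction

Let $H$ be a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. An operator $A\subset H\times H$ is *monotone* if $\langle \xi-\xi',\eta-\eta'\rangle\ge0$ for all $(\xi,\eta),(\xi',\eta')\in A$. It is *maximal monotone* if, in addition, it has no proper monotone extension. In that case the set $F:=A^{-1}(0)$ is closed and convex, and for $\lambda>0$ the resolvent $J_\lambda:=(I+\lambda A)^{-1}$ is a single-valued map defined on all of $H$ (see [4]). Since $x-J_\lambda x\in\lambda A(J_\lambda x)$, monotonicity gives

$$\|J_\lambda x-J_\lambda x'\|^2\le\langle x-x',J_\lambda x-J_\lambda x'\rangle\quad\text{for all }x,x'\in H. \tag{1}$$

In particular, $J_\lambda$ is nonexpansive. It fixes every point of $F$.

Notation: When $F\neq\emptyset$, the point of $F$ nearest to $u$ is denoted by $P_Fu$. All limits in $H$ are taken in norm.

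Rockafellar's proximal point algorithm [13] looks for a point of $F$ by applying resolvents successively. Güler [6] showed that its convergence may be only weak. Kamimura and Takahashi [8] and Xu [16] obtained strong convergence by introducing an anchor $u$, as in Halpern's iteration [7]:

$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\beta_n}x_n+r_n,\quad n\ge0. \tag{2}$$

They required the errors $r_n$ to be summable. The main theorem of Boikanyo and Moroşanu [2, Theorem 5], stated as Theorem 1 below, admits errors in $\ell^p$ for $1\le p<2$. Later work covered errors with $\|r_n\|/\alpha_n\to0$ [3, 15] and parameters $\beta_n$ that are merely bounded away from zero [1, 15].

The usual proof, found in [16] and followed in [2], has three stages. First, $\{x_n\}$ is shown to be bounded. Next, its weak cluster points are shown to lie in $F$, so that $\limsup\langle u-q,x_n-q\rangle\le0$ for $q=P_Fu$. Finally, this information is inserted into a recursion for $\|x_n-q\|^2$. The first two stages are needed because the remainder term of that recursion contains the unknown iterate.

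Here we use a recursion whose remainder does not contain the iterates. It comes from the inequality

$$\langle u-q,\,J_\beta x-J_\beta u\rangle\le\tfrac14\|x-q\|^2,$$

which is (1) after completing a square. The right-hand side is absorbed by the contraction that the anchor provides, so the first two stages disappear. What remains is the classical limit $J_\lambda u\to P_Fu$, which does not involve the algorithm and whose short proof we include. Only the facts recalled in the first paragraph are taken from the literature.

The closest precedent that we know is a note of Moroşanu [11]. There the iterate is compared with $J_{\beta_n}u$ in a different scheme, where the weight of $x_n$ tends to $0$ and nonexpansiveness is enough. In (2) that weight tends to $1$. Paths of approximate fixed points have also been used for (2), either after proving boundedness and asymptotic regularity (see [14, Section 3], which adapts [1]), or under restrictions on the variation of the parameters (see [9], which analyses another theorem of Boikanyo and Moroşanu). Pinto [12] has already removed weak compactness from Xu's argument, by a quantitative proof-theoretic analysis. Our contribution is the one-step inequality of Lemma 1, together with its variant in Lemma 3.

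## 2 Remarks on the resolvent

From now on, $A$ is maximal monotone, $F\ne\emptyset$, and $u\in H$ is fixed. Put $q:=P_Fu$. Replacing $A$, $u$, $x_n$ by $A(\cdot+q)$, $u-q$, $x_n-q$ preserves (2), with the same parameters and errors. In the lemmas and in all proofs we therefore assume that

$$P_Fu=0. \tag{3}$$

Then $0\in A(0)$, $J_\lambda0=0$, and $\|J_\lambda x\|\le\|x\|$ for every $x\in H$.

**Lemma 1** *Assume (3). For all $x\in H$, $\alpha\in(0,1)$ and $\beta>0$,*

$$\|\alpha u+(1-\alpha)J_\beta x\|^2\le(1-\alpha)\|x\|^2+\alpha\big(\alpha\|u\|^2+2\|u\|\,\|J_\beta u\|\big). \tag{4}$$

Proof:

Let $d:=J_\beta x-J_\beta u$. By (1),

$$\langle u,d\rangle\le\langle x,d\rangle-\|d\|^2\le\tfrac14\|x\|^2 .$$

Hence $2\langle u,J_\beta x\rangle\le\|x\|^2+2\|u\|\,\|J_\beta u\|$. Expanding the left-hand side of (4), we see that it is at most

$$\alpha^2\|u\|^2+\alpha(1-\alpha)\big(\|x\|^2+2\|u\|\,\|J_\beta u\|\big)+(1-\alpha)^2\|x\|^2 .$$

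The coefficients of $\|x\|^2$ add up to $1-\alpha$, and (4) follows. ■

The next lemma is due to Bruck [5] and Moroşanu [10]. We prove it by the classical Cauchy argument of Minty and Halpern (see [7] and [14, Section 2]).

**Lemma 2** *Assume (3). Then $J_\lambda u\to0$ as $\lambda\to\infty$.*

Proof:

Let $a_\lambda:=u-J_\lambda u$, so that $a_\lambda/\lambda\in A(J_\lambda u)$. Since $0\in A(0)$, we have $\langle a_\lambda,J_\lambda u\rangle\ge0$, and so $\|a_\lambda\|\le\|u\|$. For $\mu>\lambda$, put $h:=J_\lambda u-J_\mu u=a_\mu-a_\lambda$. Monotonicity gives

$$0\le\mu\langle a_\lambda/\lambda-a_\mu/\mu,\,h\rangle=(\mu/\lambda-1)\langle a_\lambda,h\rangle-\|h\|^2 .$$

Thus $\langle a_\lambda,h\rangle\ge0$, that is,

$$\|J_\lambda u-J_\mu u\|^2\le\|a_\mu\|^2-\|a_\lambda\|^2 .$$

The bounded function $\lambda\mapsto\|a_\lambda\|^2$ is therefore nondecreasing, and by the Cauchy criterion $J_\lambda u$ has a limit $v$. For every $(\xi,\eta)\in A$, letting $\lambda\to\infty$ in $\langle\xi-J_\lambda u,\eta-a_\lambda/\lambda\rangle\ge0$ gives $\langle\xi-v,\eta\rangle\ge0$. By maximality, $v\in F$. Since $\|u-v\|\le\|u\|$, condition (3) forces $v=0$. ■

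## 3 Strong convergence of Xu's algorithm

The version of Xu's algorithm studied in [2] is the following.

**Algorithm 1**

Step 1. Fix a starting point $x_0\in H$ and an anchor $u\in H$.

Step 2. Given $x_n$ and $\beta_n>0$, set $y_n=J_{\beta_n}x_n+e_n$.

Step 3. Given $\alpha_n\in(0,1)$, set $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n+e_n'$.

The errors are assumed to satisfy $\|e_n'\|\le K\|e_n\|$ for some $K>0$ and all $n\ge0$. Thus (2) holds with

$$r_n:=(1-\alpha_n)e_n+e_n',\qquad \|r_n\|\le(1+K)\|e_n\|.$$

**Theorem 1** [2, Theorem 5] *Let $A$ be maximal monotone with $F=A^{-1}(0)\neq\emptyset$. Suppose that $\alpha_n\to0$, $\beta_n\to\infty$, and one of the following holds:*

(i) *$\sum\|e_n\|<\infty$ and $\sum\alpha_n=\infty$;*

(ii) *$\{\|e_n\|\}\in\ell^p\setminus\ell^1$ for some $p\in(1,2)$, and $\alpha_n\ge\varepsilon\|e_n\|^{2-p}$ for some $\varepsilon>0$ and all $n$.*

*Then, for all $x_0,u\in H$, the iterates of Algorithm 1 converge strongly to $P_Fu$.*

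Proof:

Step 1: In both cases there are nonnegative sequences $\{\delta_n\}$ and $\{c_n\}$ such that

$$\|r_n\|\le\alpha_n\delta_n+c_n,\qquad\delta_n\to0,\qquad\sum c_n<\infty,\qquad\sum\alpha_n=\infty. \tag{5}$$

In case (i), take $\delta_n=0$ and $c_n=\|r_n\|$. In case (ii) we have $\|e_n\|\le\varepsilon^{-1}\alpha_n\|e_n\|^{p-1}=o(\alpha_n)$. So we may take $\delta_n=\|r_n\|/\alpha_n$ and $c_n=0$, and $\sum\alpha_n$ diverges because $\sum\|e_n\|$ does.

Step 2: Assume (3). Define the error-free iterates by $w_0:=0$ and $w_{n+1}:=\alpha_nu+(1-\alpha_n)J_{\beta_n}w_n$. Lemma 1 and the nonexpansiveness of $J_{\beta_n}$ give, respectively,

$$\|w_{n+1}\|^2\le(1-\alpha_n)\|w_n\|^2+\alpha_n\big(\alpha_n\|u\|^2+2\|u\|\,\|J_{\beta_n}u\|\big), \tag{6}$$

$$\|x_{n+1}-w_{n+1}\|\le(1-\alpha_n)\|x_n-w_n\|+\|r_n\|. \tag{7}$$

Adding them, we find that $s_n:=\|w_n\|^2+\|x_n-w_n\|$ satisfies

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n+c_n, \tag{8}$$

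where $b_n:=\alpha_n\|u\|^2+2\|u\|\,\|J_{\beta_n}u\|+\delta_n$ tends to $0$ by Lemma 2.

Step 3: Given $\gamma>0$, choose $N$ such that $b_n\le\gamma$ for $n\ge N$ and $\sum_{k\ge N}c_k\le\gamma$. By (8) and induction,

$$s_n\le\gamma+s_N\prod_{k=N}^{n-1}(1-\alpha_k)+\sum_{k=N}^{n-1}c_k\quad\text{for }n\ge N.$$

The product tends to $0$ because $\sum\alpha_k=\infty$, so $\limsup s_n\le2\gamma$. Hence $s_n\to0$, and $\|x_n\|\le\sqrt{s_n}+s_n\to0$. ■

Remark: Comparison with the error-free iteration is a standard device (compare [15]). Step 3 is the usual proof of Xu's lemma on real sequences [16], written out for completeness.

Example:

The remainder terms in (6) and (7) do not involve the iterates, so these inequalities also yield explicit bounds. Take $\alpha_n=1/(n+2)$, multiply both by $n+2$, and sum. In the original coordinates, with $q=P_Fu$ and $D:=\|u-q\|$, we obtain

$$\|x_n-q\|\le\left(\frac{D^2\ln(n+1)+2D\sum_{k<n}\|J_{\beta_k}u-q\|}{n+1}\right)^{1/2}+\frac{\|x_0-q\|+\sum_{k<n}(k+2)\|r_k\|}{n+1}.$$

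## 4 Other regularization parameters

This section is not needed for Theorem 1. It shows that the same proof works without the assumption $\beta_n\to\infty$, provided the resolvent of the anchor is taken at a larger parameter.

**Lemma 3** *Under the assumptions of Lemma 1, inequality (4) remains true when $J_\beta u$ is replaced by $J_{\beta/\sqrt\alpha}\,u$.*

Proof:

Put $\theta:=\sqrt\alpha$, $z:=J_\beta x$, $v:=J_{\beta/\theta}u$ and $g:=x-z$. The pairs $(z,g)$, $(v,\theta(u-v))$ and $(0,0)$ belong to the monotone operator $\beta A$. Hence all four terms on the right of the following identity, which is checked by expanding with $x=z+g$, are nonnegative:

$$\begin{aligned}\|x\|^2-(1-\alpha)\|z\|^2-2\alpha\langle u,z-v\rangle
={}&2\theta\langle g-\theta(u-v),z-v\rangle+2(1-\theta)\langle g,z\rangle\\
&+\|g+\theta v\|^2+\theta^2\|z-v\|^2 .\end{aligned}$$

It follows that

$$(1-\alpha)\|z\|^2+2\alpha\langle u,z\rangle\le\|x\|^2+2\alpha\|u\|\,\|v\|.$$

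Multiplying by $1-\alpha$ and adding $\alpha^2\|u\|^2$ gives the result. ■

**Theorem 2** *Let $A$ be maximal monotone with $F=A^{-1}(0)\ne\emptyset$. Let $\alpha_n\in(0,1)$ and $\beta_n>0$ satisfy $\alpha_n\to0$ and $\alpha_n/\beta_n^2\to0$, and suppose that (5) holds for some nonnegative sequences $\{\delta_n\}$ and $\{c_n\}$. Then, for all $x_0,u\in H$, the sequence defined by (2) converges strongly to $P_Fu$.*

Proof:

Repeat Steps 2 and 3 of the proof of Theorem 1, using Lemma 3 in place of Lemma 1. The only change is that $J_{\beta_n}u$ becomes $J_{\beta_n/\sqrt{\alpha_n}}\,u$ in (6) and in $b_n$. Since $\beta_n/\sqrt{\alpha_n}\to\infty$, Lemma 2 again gives $b_n\to0$. ■

Remark: When $\alpha_n\to0$, the condition $\alpha_n/\beta_n^2\to0$ holds whenever $\liminf\beta_n>0$. So Theorem 2 contains the result of Wang and Cui [15] as it applies to iteration (2). It does so without the case distinction on the behaviour of $\|x_n-P_Fu\|$ that is used, for example, in [14, Theorem 3.4]. It also admits some sequences $\beta_n\to0$, such as $\beta_n=(n+1)^{-1/3}$ with $\alpha_n=1/(n+2)$.

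## References

[1] K. Aoyama and M. Toyoda, *Approximation of zeros of accretive operators in a Banach space*, Israel J. Math. 220 (2017), 803-816.

[2] O. A. Boikanyo and G. Moroşanu, *Modified Rockafellar's algorithms*, Math. Sci. Res. J. 13 (2009), 101-122.

[3] O. A. Boikanyo and G. Moroşanu, *A proximal point algorithm converging strongly for general errors*, Optim. Lett. 4 (2010), 635-641.

[4] H. Brézis, *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[5] R. E. Bruck, *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, J. Math. Anal. Appl. 48 (1974), 114-126.

[6] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. 29 (1991), 403-419.

[7] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. 73 (1967), 957-961.

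[8] S. Kamimura and W. Takahashi, *Approximating solutions of maximal monotone operators in Hilbert spaces*, J. Approx. Theory 106 (2000), 226-240.

[9] L. Leuştean and P. Pinto, *Quantitative results on a Halpern-type proximal point algorithm*, arXiv:2001.10040.

[10] G. Moroşanu, *Asymptotic behaviour of resolvent for a monotone mapping in a Hilbert space*, Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. 61 (1977), 565-570.

[11] G. Moroşanu, *A proximal point algorithm revisited and extended*, arXiv:1703.04051.

[12] P. Pinto, *A rate of metastability for the Halpern type Proximal Point Algorithm*, arXiv:1912.12468.

[13] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. 14 (1976), 877-898.

[14] A. Sipoş, *Abstract strongly convergent variants of the proximal point algorithm*, arXiv:2108.13994.

[15] F. Wang and H. Cui, *On the contraction-proximal point algorithms with multi-parameters*, J. Global Optim. 54 (2012), 485-491.

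[16] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2) 66 (2002), 240-256.
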